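\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Bez}{Bez}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\title{The total defectivity of a matrix pencil\\ and the rank of its commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Xu's upper bound for the number of distinct eigenvalues of a perturbed matrix improves Farrell's bound by the defectivity of that matrix. We ask how small the sum $D$ of the defectivities of $B$ and of all the matrices $A+tB$, $t\in\C$, can be. By the Motzkin--Taussky theorem, $D=0$ forces $AB=BA$. We prove that if $D$ is finite, then the pencil is a perturbation of rank at most $D^2$ of a simultaneously diagonalizable pencil, and $\rank(AB-BA)\le 2D^2$, whatever the order of the matrices. The quadratic growth is optimal: for every $D$ we construct a pair with $\rank(AB-BA)\ge D^2/10$. For Hermitian $A$ and $B$ we obtain an exact formula for $D$. As an application, the minimum of $D$ over Hermitian pairs of order $n\ge2$ without a common eigenvector is $2\lceil n/2\rceil$.

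\medskip
\noindent{\bf Keywords:} Defectivity; Perturbation; Matrix pencil; Commutator; Motzkin--Taussky theorem

\section{Introduction}

The Jordan structure of a matrix limits the number of eigenvalues that a perturbation of low rank can create. For $M\in\C^{n\times n}$, let $\Lambda(M)$ be the set of its distinct eigenvalues. Let $d(M)$ be its \emph{defectivity}, that is, $n$ minus the largest number of linearly independent eigenvectors of $M$. For $C=A+B$, Xu \cite[Theorem 3.1]{Xu} proved that
\begin{equation}\label{xu}
|\Lambda(C)|\le(\rank(B)+1)|\Lambda(A)|+d(A)-d(C).
\end{equation}
The last term is the gain over the earlier estimate of Farrell \cite{Farrell}. Further refinements for a single perturbation are given in \cite{MoonPark,WangWu}.

If $B$ is replaced by $tB$ with $t\neq0$, the gain $d(A+tB)$ is the only term on the right of \eqref{xu} that changes. It is therefore natural to ask how much defectivity a perturbation must produce as its strength varies. We measure this by the \emph{total defectivity}
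\begin{equation}\label{total}
\D(A,B):=d(B)+\sum_{t\in\C}d(A+tB),
\end{equation}
and we ask what $A$ and $B$ look like when $\D(A,B)$ is small compared with $n$.

The case $\D(A,B)=0$ is classical. Motzkin and Taussky \cite{MT} showed that $A$ and $B$ then commute. They used the plane curve defined by the characteristic polynomial, and Kato \cite[Chapter II, \S2]{Kato} gave a proof by eigenprojections. Friedland \cite{Friedland} extended the theorem to matrix polynomials. Moiseyev and Friedland \cite{MF} studied the occurrence of defective members in noncommuting symmetric pencils. We are not aware of an earlier estimate for the commutator in terms of a positive value of \eqref{total}.

We give an example of what can be expected. Let
\begin{equation}\label{example}
A=\begin{pmatrix}1&0&0&0\\0&2&0&0\\0&0&3&0\\0&0&0&4\end{pmatrix},\quad
B=\begin{pmatrix}0&0&1&1\\0&0&1&1\\0&0&0&0\\0&0&0&0\end{pmatrix},\quad\text{so that}\quad
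BA-AB=\begin{pmatrix}0&0&2&3\\0&0&1&2\\0&0&0&0\\0&0&0&0\end{pmatrix}.
\end{equation}
Every $A+tB$ has four distinct eigenvalues, and $d(B)=1$. The direct sum of $D$ copies of this pair has total defectivity $D$ and a commutator of rank $2D$. It has only one defective member, so the mere number of such members does not control the commutator.

In this paper, we establish that
\begin{equation}\label{mainineq}
\rank(AB-BA)\le 2\,\D(A,B)^2
\end{equation}
for all $A,B\in\C^{n\times n}$. More precisely, a perturbation of rank at most $\D(A,B)^2$ makes the pencil simultaneously diagonalizable (Theorem \ref{upper}). The example suggests that the square might be superfluous, but it is not. For every $D$ there is a pair with $\D(A,B)=D$ and $\rank(AB-BA)\ge D^2/10$ (Theorem \ref{lower}).

Xu also applied \eqref{xu} to the Hermitian and skew-Hermitian parts of a matrix \cite[Corollary 4.4]{Xu}. For the pencil spanned by these parts, the answer to our question is linear. We prove an exact formula for $\D(A,B)$ when $A$ and $B$ are Hermitian (Theorem \ref{herm}). For such pairs it yields
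\begin{equation}\label{hermineq}
\rank(AB-BA)\le n-c(A,B)\le\D(A,B),
\end{equation}
where $c(A,B)$ is the dimension of the span of the common eigenvectors. The formula is a matrix counterpart of Klein's formula for real plane curves \cite{Klein}. Its proof adapts Viro's derivation of the latter by integration with respect to the Euler characteristic \cite{Viro}; see also \cite{MO}.

\section{Preliminaries}

In this section, we fix the notation, recall some facts about plane curves, and prove three lemmas. We write $d(M,\lambda)$ for the algebraic minus the geometric multiplicity of $\lambda\in\Lambda(M)$, so that $d(M)=\sum_\lambda d(M,\lambda)$.

\begin{definition}
The \emph{members} of the pencil of $A$ and $B$ are the matrices $sA+tB$ with $[s:t]\in\C\PP^1$. A member is \emph{generic} if no member has more distinct eigenvalues.
\end{definition}

Thus $\D(A,B)$ is the sum of the defectivities of all members. It may be infinite, and it is unchanged by an invertible linear substitution in $(s,t)$. Write
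\[
\det(\lambda I-sA-tB)=\prod_k f_k(s,t,\lambda)^{r_k},\qquad \psi=\prod_k f_k,\qquad \nu=\deg\psi,
\]
where the $f_k$ are distinct, irreducible, and monic in $\lambda$. Let $X_k\subset\C\PP^2$ be the curve $f_k=0$, and let $X=\bigcup_kX_k$. The point $o=[0:0:1]$ is not on $X$. We call the lines through $o$ \emph{vertical}, and we write $(t,\lambda)$ for $[1:t:\lambda]$.

All but finitely many members are generic, with $\nu$ distinct eigenvalues. Suppose that infinitely many members are diagonalizable. Then $\psi(s,t,sA+tB)=0$ identically. Hence every generic member is diagonalizable, and $\D(A,B)<\infty$. Near a generic member we have a holomorphic spectral decomposition
\begin{equation}\label{spectral}
A+tB=\sum_{i=1}^{\nu}\lambda_i(t)E_i(t),\qquad
E_i=\prod_{j\ne i}\frac{A+tB-\lambda_jI}{\lambda_i-\lambda_j}.
\end{equation}
At an arbitrary $t_0\in\C$, the same formulas hold with Puiseux series in $t-t_0$. We denote the least exponent in such a series by $\ord$. If $\lambda_i$ is a root of $f_k$, then $\rank E_i=r_k$.

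We use the following classical facts; see \cite[Chapters IV and V]{Walker} and \cite{Wall}.

\smallskip
\noindent(a) Let $\gamma$ be a branch in the $(x,y)$-plane, centered on the line $x=x_0$ and not contained in it. Let $y_1,\dots,y_e$ be its conjugate Puiseux expansions in $x-x_0$, and let $\tilde y_j$ be those of another such branch $\tilde\gamma$. The delta invariant and the intersection number satisfy
\begin{equation}\label{puiseux}
\sum_{i\ne j}\ord(y_i-y_j)=2\delta(\gamma)+e-1,\qquad
\sum_{i,j}\ord(y_i-\tilde y_j)=(\gamma\cdot\tilde\gamma).
\end{equation}
For an irreducible projective curve of degree $m$, the genus formula gives
\[
\sum_\gamma2\delta(\gamma)+\sum_{\gamma\ne\tilde\gamma}(\gamma\cdot\tilde\gamma)\le(m-1)(m-2).
\]
Here and above, pairs are ordered, and branches with different centers have intersection number $0$.

\smallskip
\noindent(b) Suppose that $X_k$ is not a line. A branch $\gamma$ of $X_k$ has a multiplicity $\alpha_\gamma\ge1$, and it meets its tangent with multiplicity $\alpha_\gamma+\beta_\gamma$, where $\beta_\gamma\ge1$. The tangents form the dual curve $X_k^\vee$, which is irreducible of some degree $\kappa_k\ge2$. Distinct curves have distinct duals, and there is a bijection $\gamma\mapsto\gamma^\vee$ between the branches of $X_k$ and those of $X_k^\vee$. The branch $\gamma^\vee$ is centered at the tangent of $\gamma$ and has multiplicity $\beta_\gamma$. It meets the line dual to the center of $\gamma$ with multiplicity $\alpha_\gamma+\beta_\gamma$. Hence B\'ezout's theorem gives, for every $p\in\C\PP^2$,
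\begin{equation}\label{class}
\kappa_k=\mult_pX_k+\sum\beta_\gamma,
\end{equation}
where the sum is over the branches of $X_k$ whose tangent contains $p$. In particular, $\mult_pX_k\le\kappa_k-1$.

\begin{definition}
The \emph{class} of the pencil is $\kappa:=\sum r_k\kappa_k$, where the sum is over the components $X_k$ that are not lines. A branch $\gamma$ of such a component is called \emph{nonlinear}, and we put
\[
r_\gamma:=r_k,\qquad
\omega(\gamma):=2\delta(\gamma^\vee)+\sum_{\tilde\gamma\ne\gamma}(\gamma^\vee\cdot\tilde\gamma^\vee),
\]
where $\tilde\gamma$ runs over the nonlinear branches of $X$.
\end{definition}

The first lemma shows that the total defectivity does not depend on the position of $o$.

\begin{lemma}\label{invariance}
For $p=[s:t:\lambda]\in X$, let $u(p)=\sum_kr_k\mult_pX_k-\dim\ker(\lambda I-sA-tB)$. Then $u(p)\ge0$ and
\begin{equation}\label{split}
\D(A,B)=\kappa+\sum_{p\in X}u(p).
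\end{equation}
If no branch at $p$ has a vertical tangent, then $u(p)=d(sA+tB,\lambda)$.
\end{lemma}

\begin{proof}
If the kernel has dimension $g$, then in a suitable constant basis $g$ columns of the matrix vanish at $p$. So the determinant has multiplicity at least $g$ at $p$, and $u(p)\ge0$.

The algebraic multiplicity of $\lambda$ is the intersection number at $p$ of $\sum_kr_kX_k$ with the vertical line through $p$. No component of $X$ is a vertical line. Therefore
\begin{equation}\label{localsplit}
d(sA+tB,\lambda)=u(p)+\sum r_\gamma\beta_\gamma,
\end{equation}
where the sum is over the nonlinear branches at $p$ with a vertical tangent. We sum over $p$ and apply \eqref{class} at the point $o$.
\end{proof}

The second lemma bounds the contact between eigenvalues in terms of the class, without reference to $n$.

\begin{lemma}\label{contact}
{\rm(i)} We have $\sum_\gamma r_\gamma\omega(\gamma)\le\kappa(\kappa-1)$, where the sum is over all nonlinear branches.

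{\rm(ii)} Suppose that no branch at $p=(t_0,\lambda_0)\in X$ has a vertical tangent. Let $\lambda_j(t)$, $j\in J$, be the Puiseux expansions of the nonlinear branches at $p$. If $\lambda_i$ belongs to the nonlinear branch $\gamma$, then
\[
\alpha_\gamma\sum_{j\in J\setminus\{i\}}\ord(\lambda_i'-\lambda_j')\le\omega(\gamma)+\alpha_\gamma-1.
\]
\end{lemma}

\begin{proof}
(i) By the genus formula and B\'ezout's theorem, the sum of $\omega(\gamma)$ over the branches of $X_k$ is at most
\[
(\kappa_k-1)(\kappa_k-2)+\kappa_k\sum_{l\ne k}\kappa_l\le\kappa_k(\kappa-1).
\]
We multiply by $r_k$ and sum over $k$.

(ii) We may take $p=(0,0)$. Since its tangent is not vertical, $\gamma$ has $\alpha_\gamma$ expansions. The series $\lambda_j'$ are distinct and nonconstant, and they have nonnegative order. Thus differentiation takes the nonlinear branches $\gamma$ at $p$ to distinct branches $\gamma^\circ$ in the $(t,b)$-plane, where $b=d\lambda/dt$. The sum in the statement is the same for all conjugates of $\lambda_i$. By \eqref{puiseux},
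\begin{equation}\label{derivative}
\alpha_\gamma\sum_{j\in J\setminus\{i\}}\ord(\lambda_i'-\lambda_j')
=2\delta(\gamma^\circ)+\alpha_\gamma-1+\sum_{\tilde\gamma\ne\gamma}(\gamma^\circ\cdot\tilde\gamma^\circ),
\end{equation}
where $\tilde\gamma$ runs over the nonlinear branches at $p$.

The dual branch $\gamma^\vee$ has affine coordinates $b$ and $a=\lambda-tb$. We have $a=0$ at its center, and $da=-t\,db$. Let $b_0$ be the slope of $\gamma$ at $p$. It follows that the expansions of $\gamma^\vee$ in $b-b_0$ are $-\int_{b_0}^bt_l\,db$, where the $t_l$ are the expansions of $\gamma^\circ$ in $b-b_0$. Integration raises the order of each difference by one. Applying \eqref{puiseux} with $x=b$, we obtain
\[
\delta(\gamma^\circ)\le\delta(\gamma^\vee),\qquad
(\gamma^\circ\cdot\tilde\gamma^\circ)\le(\gamma^\vee\cdot\tilde\gamma^\vee)
\]
whenever $\tilde\gamma$ also has slope $b_0$. If the slopes differ, both intersection numbers are zero. The assertion follows from \eqref{derivative}.
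\end{proof}

\begin{lemma}\label{coefficient}
Let $\alpha\ge1$ and $h\ge0$ be integers. Let $Q(\tau)$ be a matrix of Laurent series of rank $r$, with a pole of order at most $\alpha+h-1$. Then the coefficient of $\tau^{-\alpha}$ in $Q$ has rank at most $rh$.
\end{lemma}

\begin{proof}
The Smith form over $\C[[\tau]]$ gives $\tau^{\alpha+h-1}Q=(\sum_{j\ge0}U_j\tau^j)(\sum_{j\ge0}V_j\tau^j)$, where each $U_j$ has $r$ columns. The coefficient in question is $\sum_{j=0}^{h-1}U_jV_{h-1-j}$.
\end{proof}

\section{Main results}

We begin with the upper bound. Its case $D=0$ is the Motzkin--Taussky theorem.

\begin{theorem}\label{upper}
Let $A,B\in\C^{n\times n}$ and assume that $D=\D(A,B)$ is finite. Let $\kappa$ be the class of the pencil and put $\rho=\max\{\kappa,1\}D$. Then $\rho\le D^2$, and the following statements hold.

{\rm(i)} If $B$ is a generic member, then $\rank(A-q(B))\le\rho$ for some polynomial $q$.

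{\rm(ii)} In all cases, there are $a,b\in\C$ and a matrix $R$ of rank at most $\rho$ such that $A-aR$ and $B-bR$ are simultaneously diagonalizable. Moreover, $\rank(AB-BA)\le2\rho$.
\end{theorem}

\begin{proof}
Lemma \ref{invariance} gives $\kappa\le D$, so $\rho\le D^2$. We first deduce (ii) from (i). An invertible linear substitution takes $(A,B)$ to a pair $(A_1,B_1)$ with $B_1$ generic, and hence diagonalizable. Put $R=A_1-q(B_1)$. For suitable $a$ and $b$, the matrices $A-aR$ and $B-bR$ are polynomials in $B_1$. Also, $AB-BA$ is a multiple of $RB_1-B_1R$. It remains to prove (i).

\smallskip
\emph{Step 1: a normalization.} Since $B$ is generic, the line $s=0$ meets $X$ in $\nu$ distinct points, so it contains no singular point of $X$. We can therefore choose a point $[0:\epsilon:1]\notin X$ that lies on no tangent of a branch centered at a singular point. The matrix $G=I-\epsilon B$ is invertible, and
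\[
G\,(\lambda I-sG^{-1}A-tG^{-1}B)=\lambda I-sA-(t+\epsilon\lambda)B.
\]
By Lemma \ref{invariance}, the pair $(G^{-1}A,G^{-1}B)$ has the same $\kappa$ and $D$ as $(A,B)$. Its second matrix is generic, and $Gq(G^{-1}B)$ is a polynomial in $B$ for every polynomial $q$. It suffices to prove (i) for the new pair. Thus we may assume that vertical tangents occur only at smooth points of $X$.

\smallskip
\emph{Step 2: a residue formula.} With the notation \eqref{spectral}, define
\[
P(t)=\sum_{i=1}^\nu\lambda_i'(t)E_i(t).
\]
The entries of $P$ are algebraic and single-valued, so they are rational. Near $s=0$ we have a holomorphic spectral decomposition $B+sA=\sum_i\mu_i(s)F_i(s)$, in which the $\mu_i(0)$ are distinct. Choose $q$ with $q(\mu_i(0))=\mu_i'(0)$ for all $i$. From $\lambda_i(t)=t\mu_i(1/t)$ we obtain
\[
P(1/s)=\sum_i\bigl(\mu_i(s)-s\mu_i'(s)\bigr)F_i(s)=B+s\bigl(A-q(B)\bigr)+O(s^2).
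\]
Hence $A-q(B)$ is the sum of the residues of $P$ in $\C$.

For $p=(t_0,\lambda_0)\in X$, let $P_p$ be the sum of those terms $\lambda_i'E_i$ for which $\lambda_i(t_0)=\lambda_0$. It is meromorphic near $t_0$. If $R_p$ denotes its residue at $t_0$, then
\begin{equation}\label{residues}
A-q(B)=\sum_pR_p.
\end{equation}

To estimate one term, we translate $p$ to $(0,0)$ and write $d_p$ for the defectivity of the eigenvalue at $p$. In Steps 3 and 4, the index $i$ runs only over the eigenvalues with $\lambda_i(0)=0$. The sum $\Pi=\sum_iE_i$ is a Riesz projection, so it is holomorphic at $0$. Hence
\[
N(t):=(A+tB)\Pi(t)=\sum_i\lambda_i(t)E_i(t)
\]
is holomorphic at $0$, and $\rank N(0)=d_p$.

\smallskip
\emph{Step 3: points with a vertical tangent.} By Step 1, the curve $X$ is given near $p$ by $t=\varphi(\lambda)$, where $\varphi$ is holomorphic and nonconstant. The function $g(\lambda)=\varphi(\lambda)/(\lambda\varphi'(\lambda))$ is holomorphic at $0$, and $\lambda_i'=1/\varphi'(\lambda_i)=\lambda_ig(\lambda_i)/t$. Therefore $P_p=N(t)g(N(t))/t$, and
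\begin{equation}\label{vertical}
\rank R_p\le\rank N(0)=d_p.
\end{equation}

\smallskip
\emph{Step 4: the other points.} Now each series $w_i=\lambda_i/t$ has nonnegative order. Let $J$ be the set of indices that belong to nonlinear branches. Then $w_i$ is nonconstant exactly when $i\in J$. With $W=N/t=\sum_iw_iE_i$, we have
\begin{equation}\label{Pp}
P_p=W+\sum_{i\in J}tw_i'E_i.
\end{equation}
The residue of $W$ has rank $d_p$.

We next bound the pole of $E_i$ for $i\in J$. Over the field of Puiseux series, $W$ is diagonalizable. Its minimal polynomial has the form
\[
\pi(z)=\prod_{j\in J}(z-w_j)\prod_{c\in\Gamma}(z-c)
\]
with a finite set $\Gamma\subset\C$. Thus $H(z)=\pi(z)(zI-W)^{-1}$ is a matrix polynomial, and
\[
E_i=\frac{H(w_i)}{\pi'(w_i)},\qquad
\operatorname{adj}(zI-W)=\frac{\det(zI-W)}{\pi(z)}\,H(z).
\]
The matrix $W-N(0)/t$ is holomorphic. When a minor of $zI-W$ is expanded by linearity in its columns, every term with more than $d_p$ columns from $N(0)/t$ vanishes. So all coefficients of $\operatorname{adj}(zI-W)$ have order at least $-d_p$. The polynomial $\det(zI-W)/\pi(z)$ is monic, and its coefficients have nonnegative order. Long division shows that the coefficients of $H$ also have order at least $-d_p$.

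Among the factors $w_i-c$ of $\pi'(w_i)$, only the one with $c=w_i(0)$ can have positive order, and that order equals $\ord(tw_i')$. Furthermore, $\ord(w_i-w_j)=\ord(\lambda_i'-\lambda_j')$. Consequently,
\begin{equation}\label{pole}
\ord(tw_i'E_i)\ge-d_p-\sum_{j\in J\setminus\{i\}}\ord(\lambda_i'-\lambda_j').
\end{equation}

Let $\lambda_i$ belong to $\gamma$, and put $t=\tau^{\alpha_\gamma}$. Then $Q(\tau)=tw_i'E_i$ is a matrix of Laurent series in $\tau$ of rank $r_\gamma$. By \eqref{pole} and Lemma \ref{contact}(ii), its pole has order at most $\alpha_\gamma d_p+\omega(\gamma)+\alpha_\gamma-1$. The branch $\gamma$ contributes $\sum_\zeta Q(\zeta\tau)$ to the sum in \eqref{Pp}, where $\zeta$ runs over the $\alpha_\gamma$th roots of unity. The residue of this contribution is $\alpha_\gamma$ times the coefficient of $\tau^{-\alpha_\gamma}$ in $Q$. Lemma \ref{coefficient} now yields
\begin{equation}\label{nonvertical}
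\rank R_p\le d_p+\sum_\gamma r_\gamma\bigl(\alpha_\gamma d_p+\omega(\gamma)\bigr),
\end{equation}
where the sum is over the nonlinear branches at $p$.

\smallskip
\emph{Step 5: summation.} If $\kappa=0$, there are no nonlinear branches, and \eqref{residues} gives $\rank(A-q(B))\le\sum_pd_p=D$. Suppose that $\kappa>0$. By \eqref{class}, at each point we have $\sum_\gamma r_\gamma\alpha_\gamma\le\sum_kr_k(\kappa_k-1)\le\kappa-1$. By Lemma \ref{invariance}, the sum of $d_p$ over the points of Step 4 is at most $D-\kappa$. Combining \eqref{residues}, \eqref{vertical}, \eqref{nonvertical}, and Lemma \ref{contact}(i), we conclude that
\[
\rank(A-q(B))\le D+(\kappa-1)(D-\kappa)+\kappa(\kappa-1)=\kappa D.\qedhere
\]
\end{proof}

The next theorem shows that the order of this bound cannot be improved.

\begin{theorem}\label{lower}
For all integers $1\le h\le k$, there are square matrices $A$ and $B$ whose pencil has class $2h$ and satisfies
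\[
\D(A,B)=2h+k,\qquad \rank(AB-BA)\ge hk-\frac{h(h-1)}2.
\]
For every integer $D\ge1$, there is a pair with $\D(A,B)=D$ and $\rank(AB-BA)\ge D^2/10$.
\end{theorem}

\begin{proof}
We first construct a pencil in which the eigenvectors of the nonconstant eigenvalues span a large space. We then adjoin tangent lines to its curve. This adds no defectivity, but it makes those eigenvectors appear in the commutator.

\smallskip
\emph{Step 1: the initial pencil.} Choose distinct nonzero numbers $c_1,\dots,c_h$, and distinct nonzero numbers $\theta_{lj}$ for $0\le j\le l\le k$. Let $\Theta=\diag(\theta_{lj})$. Let $K$ be the matrix of the same order with entry $1$ in row $(l-1,0)$ and column $(l,j)$ for all $l\ge1$ and $0\le j\le l$, and with all other entries zero. Then $K$ is strictly triangular of rank $k$, and $\Theta+tK$ has simple eigenvalues for all $t$. A vector $\xi$ lies in $\ker K$ exactly when $\sum_j\xi_{lj}=0$ for $l=1,\dots,k$.

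Define monic polynomials $y_{lj}$ of degree $l$ recursively by
\[
y_{00}=1,\qquad \phi_l(\lambda)=\lambda^2y_{l-1,0}(\lambda),\qquad
y_{lj}(\lambda)=\frac{\phi_l(\lambda)-\phi_l(\theta_{lj})}{\lambda-\theta_{lj}}.
\]
For $0\le e\le l$, the coefficient of $\theta^e$ in $(\phi_l(\lambda)-\phi_l(\theta))/(\lambda-\theta)$ has degree $l-e$ in $\lambda$. By the Vandermonde determinant, $y_{l0},\dots,y_{ll}$ form a basis of the polynomials of degree at most $l$. Since they are monic,
\begin{equation}\label{span}
\Bigl\{\sum_j\xi_{lj}y_{lj}:\ \sum_j\xi_{lj}=0\Bigr\}=\{\text{polynomials of degree less than }l\}.
\end{equation}

Let $Y_i(\lambda)$ be the row vector with entries $c_i^ly_{lj}(\lambda)$. The entries of $Y_i(\lambda)(\lambda I-\Theta-c_i\lambda^2K)$ are $\lambda-\theta_{00}$ and the constants $-c_i^l\phi_l(\theta_{lj})$, $l\ge1$. Hence this row equals $(1,\lambda)Z_i$ for a constant matrix $Z_i$ with two rows. Put
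\[
M(t)=A_0+tB_0=\begin{pmatrix}C_1(t)&&&Z_1\\&\ddots&&\vdots\\&&C_h(t)&Z_h\\&&&\Theta+tK\end{pmatrix},\qquad
C_i(t)=\begin{pmatrix}0&t/c_i\\1&0\end{pmatrix}.
\]
Let $x_i(\lambda)$ be the row with $(1,\lambda)$ in block $i$, with $Y_i(\lambda)$ in the last block, and with zeros elsewhere. By construction,
\begin{equation}\label{left}
x_i(\lambda)M(c_i\lambda^2)=\lambda x_i(\lambda).
\end{equation}
For $t\ne0$, take the $2h$ rows $x_i(\pm\sqrt{t/c_i})$ together with a basis of left eigenvectors of $\Theta+tK$, extended by zeros. They form a basis of left eigenvectors of $M(t)$, so $d(M(t))=0$. The eigenvalue $0$ of $A_0$ has algebraic multiplicity $2h$ and geometric multiplicity $h$, and the other eigenvalues are simple. So $d(A_0)=h$. Finally, $B_0$ is nilpotent of rank $h+k$. Thus $\D(A_0,B_0)=2h+k$.

\smallskip
\emph{Step 2: adjoining tangents.} Let $1\le i\le h$ and $\mu\in\{1,\dots,k\}$. The tangent of the parabola $t=c_i\lambda^2$ at $\lambda=\mu$ is $\lambda=\mu/2+b_{i\mu}t$, where $b_{i\mu}=1/(2c_i\mu)$. Let $V$ be the matrix with the $hk$ rows $x_i(\mu)(b_{i\mu}I-B_0)$. With the new rows and columns indexed by $(i,\mu)$, define
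\[
A=\begin{pmatrix}\diag(\mu/2)&V\\0&A_0\end{pmatrix},\qquad
B=\begin{pmatrix}\diag(b_{i\mu})&0\\0&B_0\end{pmatrix}.
\]
Fix $(i,\mu)$, and write $x=x_i(\mu)$, $b=b_{i\mu}$, and $t_0=c_i\mu^2$. For every $t\in\C$, the equation
\[
z\bigl((\mu/2+bt)I-M(t)\bigr)=x(bI-B_0)
\]
has a solution $z$. Indeed, for $t\ne t_0$, \eqref{left} gives the solution $z=x/(t-t_0)$. For $t=t_0$, differentiation of \eqref{left} gives the solution $z=-b\,x_i'(\mu)$. The unit row with index $(i,\mu)$, followed by $z$, is then a left eigenvector of $A+tB$.

It follows that $A+tB$ is similar to the direct sum of a diagonal matrix and $M(t)$. Also $d(B)=d(B_0)$. Hence $\D(A,B)=2h+k$. The nonlinear components of the curve are $h$ conics, each of multiplicity one, so the class is $2h$.

\smallskip
\emph{Step 3: the commutator.} The upper right block of $AB-BA$ has the rows $-x_i(\mu)(b_{i\mu}I-B_0)^2$. It maps $\xi\in\ker B_0$ to the vector with entries $-b_{i\mu}^2x_i(\mu)\xi$. Since $b_{i\mu}\ne0$, its rank is at least the dimension of the space of functions $(i,\mu)\mapsto x_i(\mu)\xi$ with $\xi\in\ker B_0$. By \eqref{span}, this space contains $c_i^l\mu^e$ whenever $0\le e<l\le k$.

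The functions $1,\mu,\dots,\mu^{k-1}$ are independent on $\{1,\dots,k\}$. For fixed $e$, the functions $i\mapsto c_i^l$ with $e<l\le k$ span a space of dimension $\min\{h,k-e\}$. Therefore
\[
\rank(AB-BA)\ge\sum_{e=0}^{k-1}\min\{h,k-e\}=hk-\frac{h(h-1)}2.
\]

Given $D\ge6$, let $h$ be an integer nearest to $(2D+1)/10$, and let $k=D-2h$. Then $1\le h\le k$, and
\[
hk-\frac{h(h-1)}2=\frac{(2D+1)^2}{40}-\frac52\Bigl(h-\frac{2D+1}{10}\Bigr)^2\ge\frac{D^2+D-6}{10}\ge\frac{D^2}{10}.
\]
For $1\le D\le5$, we take the direct sum of $D$ copies of \eqref{example}.
\end{proof}

\begin{remark}
The pairs constructed in Steps 1--3 satisfy $\rank(AB-BA)\ge\kappa D/12$. If $A-aR$ and $B-bR$ commute, then $\rank(AB-BA)\le2\rank R$. Hence, for these pairs, both rank bounds in Theorem \ref{upper}(ii) are attained up to an absolute constant. We do not know the best asymptotic constant in \eqref{mainineq}.
\end{remark}

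We now turn to Hermitian $A$ and $B$. All members with real $[s:t]$ are diagonalizable, so $\D(A,B)$ is finite. Our formula for it involves two further quantities.

By Rellich's theorem \cite[Chapter II, \S6]{Kato}, near each $t_0\in\R$ the matrix $A+tB$ is analytically similar to $\diag(\lambda_1(t),\dots,\lambda_n(t))$, where the $\lambda_j$ are real analytic. Let $\iota(t_0)$ be the sum of the orders of vanishing of $\lambda_j''$ at $t_0$, taken over the $\lambda_j$ that are not of the form $a+tb$. Define $\iota(\infty)$ in the same way from $B+sA$ at $s=0$. Since the eigenvalues are algebraic functions, the sum $\iota(A,B)$ of these numbers over $\R\PP^1$ is finite. It counts the inflection points of the real eigenvalue curves.

For $(a,b)\in\R^2$, consider the Kronecker form \cite[Chapter XII]{Gantmacher} of the pencil
\[
L_{a,b}(s,t)=s(A-aI)+t(B-bI).
\]
As this pencil is Hermitian, its left and right minimal indices coincide. Denote them by $\varepsilon_1,\dots,\varepsilon_\sigma$, where $\sigma=0$ if the pencil is regular. Let $k_1,\dots,k_m$ be the sizes of its Jordan blocks, at all points of $\C\PP^1$. We put
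\[
\eta(a,b):=\sum_{\text{blocks at nonreal points}}(k_j-1)+\sum_{i=1}^\sigma(2\varepsilon_i-1).
\]

\begin{theorem}\label{herm}
Let $A,B\in\C^{n\times n}$ be Hermitian. Then $\eta$ vanishes outside a finite set, and
\begin{equation}\label{exact}
\D(A,B)=n+\iota(A,B)+\sum_{(a,b)\in\R^2}\eta(a,b).
\end{equation}
In particular, $\D(A,B)\ge n-c(A,B)+\iota(A,B)$, and \eqref{hermineq} holds.
\end{theorem}

\begin{proof}
We first prove the finiteness. The pencil $L_{a,b}$ is singular only when the line $\lambda=a+tb$ is a component of $X$. Suppose that it is regular and has a block of size at least two at $[1:t_0]$, where $t_0\notin\R$. Then $(a,b)$ is determined by $t_0$ and the eigenvalue $a+t_0b$ of $A+t_0B$. So the nongeneric members account for finitely many $(a,b)$. If $A+t_0B$ is generic, then \eqref{spectral} shows that the line $\lambda=a+tb$ is tangent to a nonlinear branch over $t_0$. By conjugation, it is also tangent to one over $\bar t_0$. It is thus one of the finitely many singular points of $\bigcup_kX_k^\vee$.

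Let $\chi$ be the additive Euler characteristic of semialgebraic sets, for which $\chi(\R^j)=(-1)^j$. For a semialgebraic function $F$ with finitely many integer values, put $\int F\,d\chi=\sum_jj\,\chi(F^{-1}(j))$. This integral satisfies Fubini's theorem; see \cite{Viro} and \cite[Chapter 4]{Dries}. All integrands below are semialgebraic, because the Kronecker structure is described by rank conditions. We integrate
\[
F([s:t],a,b)=\dim\ker L_{a,b}(s,t)
\]
over $\C\PP^1\times\R^2$ in two ways.

First fix $[s:t]$. At a point $[1:t]$ with $t\notin\R$, the map $(a,b)\mapsto a+tb$ is a bijection from $\R^2$ to $\C$. The integral over $\R^2$ is then the sum of the geometric multiplicities, namely $n-d(A+tB)$. At a real point, each eigenvalue corresponds to a line in $\R^2$, and the integral is $-n$. Since $\chi(\C\setminus\R)=2$ and $\chi(\R\PP^1)=0$, we obtain
\begin{equation}\label{first}
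\int F\,d\chi=2n-\D(A,B).
\end{equation}

Next fix $(a,b)$. The value of $F$ at $[s:t]$ is $\sigma$ plus the number of Jordan blocks at that point. So the integral over $\C\PP^1$ is $2\sigma+m$. Let $\eta_\R(a,b)$ be the sum of $k_j-1$ over the blocks at points of $\R\PP^1$. From $n=\sum_jk_j+\sum_i(2\varepsilon_i+1)$ we get $2\sigma+m=n-\eta-\eta_\R$. Since $\chi(\R^2)=1$,
\begin{equation}\label{second}
\int F\,d\chi=n-\sum_{(a,b)}\eta(a,b)-\int_{\R^2}\eta_\R\,d\chi.
\end{equation}

To evaluate the last integral, let $F_1(t_0,a,b)$ be the sum of $k_j-1$ over the blocks of $L_{a,b}$ at $t_0\in\R\PP^1$. Then $\int\eta_\R\,d\chi=\int F_1\,d\chi$. By Rellich's theorem, the block sizes at a finite $t_0$ are the positive finite orders of vanishing of the functions $\lambda_j(t)-a-tb$ at $t_0$. A linear $\lambda_j$ therefore contributes nothing to $F_1$. A nonlinear $\lambda_j$ contributes only at the point $(a,b)$ that represents its tangent at $t_0$, and there it contributes $1+\ord\lambda_j''$. The same argument applies at infinity, using $B+sA$.

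Thus the integral of $F_1$ over $\{t_0\}\times\R^2$ is $n_0+\iota(t_0)$, where $n_0$ is the number of nonlinear eigenvalues. This number does not depend on $t_0$, and $\chi(\R\PP^1)=0$. Hence $\int\eta_\R\,d\chi=\iota(A,B)$, and \eqref{exact} follows from \eqref{first} and \eqref{second}.

The only negative terms in $\eta(a,b)$ come from minimal indices equal to zero. Each such index contributes $-1$, and their number is $\dim(\ker(A-aI)\cap\ker(B-bI))$. These dimensions add up to $c(A,B)$, which gives the lower bound. Finally, $AB-BA$ vanishes on every common eigenvector, so \eqref{hermineq} holds.
\end{proof}

\section{Applications}

We now give three consequences in which the bounds are attained exactly. Recall that $A$ and $B$ have \emph{property L} if $\det(\lambda I-sA-tB)$ is a product of linear factors, that is, if $\kappa=0$.

\begin{corollary}
If $A,B\in\C^{n\times n}$ have property L, then $\rank(AB-BA)\le2\,\D(A,B)$. For any $A,B\in\C^{n\times n}$ such that $A+tB$ is diagonalizable for all $t\in\C$, we have
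\[
\rank(AB-BA)\le2\,d(B).
\]
Both bounds are attained for every finite value of the right-hand side.
\end{corollary}

\begin{proof}
The first bound is Theorem \ref{upper} with $\kappa=0$. The second hypothesis implies property L; see \cite{MT} or \cite[Chapter II, \S2]{Kato}. To see this here, suppose that $X_k$ is not a line. By \eqref{localsplit}, its only vertical tangent is $s=0$. By \eqref{class}, this line is a point of multiplicity $\kappa_k$ on an irreducible curve of degree $\kappa_k\ge2$, which is impossible. Direct sums of copies of \eqref{example} give equality.
\end{proof}

For a Hermitian pair, $\D(A,B)$ is exactly the total gain of \eqref{xu} over Farrell's bound along the family $A+tB$. The next corollary determines how small this gain can be.

\begin{corollary}
Let $n\ge2$. The minimum of $\D(A,B)$ over Hermitian pairs of order $n$ without a common eigenvector is $2\lceil n/2\rceil$. It is attained by a real symmetric pair with no nontrivial common invariant subspace.
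\end{corollary}

\begin{proof}
Since $d(A+tB)=d(A+\bar tB)$ and the real members are diagonalizable, $\D(A,B)$ is even. The lower bound now follows from \eqref{hermineq}.

For the construction we use the $n\times n$ B\'ezout matrix $\Bez(f,g)$ of polynomials of degree at most $n$. It is the coefficient matrix of $(f(x)g(y)-f(y)g(x))/(x-y)$, and it is symmetric. If $\deg f=n$, its nullity is $\deg\gcd(f,g)$. If $f$ and $g$ are real and $f+\ii g$ has $n$ zeros in the open lower half-plane, it is definite. For these facts, see \cite[Chapter 13]{LT}.

Put $h=\lfloor n/2\rfloor$ and $g=(x^2+1)^h$. Define coprime real polynomials $g_0$ and $g_1$ by
\[
g_1+\ii g_0=\begin{cases}(x+\ii)^n,&n\text{ odd},\\(x+\ii)^{n-1}(x+2\ii),&n\text{ even}.\end{cases}
\]
Since $\Bez(g_1,g_0)$ is definite, there are real symmetric $A,B$ and a real invertible $S$ such that
\[
\Bez(g_1-tg_0,\,g-\lambda g_0)=\Bez(g_1,g)-t\Bez(g_0,g)-\lambda\Bez(g_1,g_0)=\pm S(A+tB-\lambda I)S^T.
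\]
The curve $X$ of this pair is parametrized by $t(x)=g_1/g_0$ and $\lambda(x)=g/g_0$. For $x\in\C$ with $g_0(x)\ne0$, let $e_x$ and $e_x'$ be the local degrees of these two functions. The geometric multiplicity at a point $(t_0,\lambda_0)$ is the sum of $\min\{e_x,e_x'\}$ over its preimages. Also $\sum_{t(x)=t_0}e_x=n$, because $g_1-t_0g_0$ has degree $n$. Therefore
\[
\D(A,B)=\sum_x\bigl(e_x-\min\{e_x,e_x'\}\bigr).
\]
The degree of $g_1'g_0-g_1g_0'$ gives $\sum_x(e_x-1)\le2n-2$. At $x=\pm\ii$ we have $e_x\ge e_x'=h$. Hence
\[
\D(A,B)\le2n-2-2(h-1)=2\lceil n/2\rceil.
\]

The point $(-\ii,0)\in X$ has the single preimage $x=-\ii$. There $e_x=2h\pm1$ and $e_x'=h$ are coprime. The degree of the parametrization divides both numbers, so it is one. Thus $X$ is irreducible, and a generic member has $n$ distinct eigenvalues. It follows that $\det(\lambda I-sA-tB)$ is irreducible, which excludes a nontrivial common invariant subspace.
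\end{proof}

Finally, we apply Theorem \ref{herm} to the Hermitian and skew-Hermitian parts of an arbitrary matrix.

\begin{corollary}
Every $T\in\C^{n\times n}$ is unitarily similar to the direct sum of a diagonal matrix and a matrix of order at most $2\sum_{|z|<1}d(T+zT^*)$, where either summand may be absent. In particular,
\[
\rank(T^*T-TT^*)\le2\sum_{|z|<1}d(T+zT^*).
\]
Equality holds for direct sums of nilpotent Jordan blocks of order two.
\end{corollary}

\begin{proof}
Let $A=(T+T^*)/2$ and $B=(T-T^*)/(2\ii)$, so that $\D(A,B)=\D(T,T^*)$. For $|z|=1$, the matrix $T+zT^*$ is a multiple of a Hermitian matrix. Taking adjoints exchanges the members with $|z|<1$ and those with $1<|z|\le\infty$, up to nonzero factors. Hence $\D(A,B)=2\sum_{|z|<1}d(T+zT^*)$.

The span of the common eigenvectors of $A$ and $B$ reduces $T$, and $T$ is normal on it. Both bounds now follow from \eqref{hermineq}. For a nilpotent Jordan block of order two, $T+zT^*$ is defective only at $z=0$, and $T^*T-TT^*$ has rank two. Both sides of the inequality are additive under direct sums.
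\end{proof}

\end{document}
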